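# A Short Proof of the Weak Oracle Property of the Adaptive Multi-Prior Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Multi-Prior Lasso of Xu, Liang, Ma and Zhang (2026) fits a high-dimensional generalized linear model together with a weight for each of several external sources. Its main theorem asserts support recovery, a sup-norm rate, and concentration of the weights on the reliable sources. We derive all three conclusions from one short argument: cap the total weight of the unreliable sources, minimize, and check that the cap is not reached. As printed, the theorem is false, because it does not control two constants. We prove it under an explicit restriction on each, and show by examples that neither restriction can be dropped and that the minimizer must be understood as local. If the printed constants are kept, all conclusions hold after two tuning parameters are rescaled by a constant. The proof also gives a smaller error bound and does without one eigenvalue assumption.

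**Keywords:** Prior information, entropy penalty, support recovery, generalized linear models

## 1 Introduction

When covariates are many and observations few, the findings of earlier studies can make up for missing data. Jiang, He and Zhang (2016) turned one such finding, called a prior, into pseudo-responses and added their likelihood to the Lasso criterion. Xu et al. (2026) allowed several priors of unequal quality, with weights estimated under an entropy penalty. Their Theorem 2.1 states that the estimator has the weak oracle property and that the weights single out the reliable priors.

For fixed weights the criterion is a Lasso criterion, whose theory is well developed. Under the irrepresentable condition of Zhao and Yu (2006), one solves the score equations on the true support and then checks the other coordinates (Wainwright, 2009). Fan and Lv (2011) did this for generalized linear models (GLMs), and their Theorem 2 is the closest precursor of the results of Jiang et al. and Xu et al. Estimated weights raise two further difficulties. The coefficients and the weights each have to be controlled through the other. Moreover, the joint criterion is not convex, so a solution of the score equations need not be a minimizer. Xu et al. defer their proof to a supplement that was not part of the arXiv version available to us, and we use nothing from it.

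In this paper we remove both difficulties by capping the total weight of the unreliable priors. This has three advantages. First, the proof is brief and self-contained. It needs one union bound, Taylor's formula, Brouwer's theorem and compactness. It never differentiates the weights, checks a second-order condition or proves uniqueness. Second, the weights are controlled simply by the nonnegativity of deviances, so no eigenvalue bound on the full Hessian is needed. Third, the constants are explicit, which shows where the printed statement needs repair. That statement cannot be proved verbatim, since it already fails for an orthogonal linear model.

Section 2 states the conditions and the theorem. Section 3 gives the counterexamples, and Section 4 a brief discussion. The complete proof is in Appendix A.

## 2 Methodology

Let $X$ be a fixed $n\times p$ design with columns $X_j$. The responses $Y_i$ follow a canonical GLM with natural parameters $(X\beta^*)_i$ and smooth cumulant function $b$, where $b''>0$. Derivatives of $b$ act on vectors coordinatewise. As in the theory of Xu et al., there is no intercept. Put

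$$
B(\beta)=\frac1n\sum_{i=1}^n b\big((X\beta)_i\big),\qquad l(\beta;y)=B(\beta)-\frac1n y^\top X\beta .
$$

### 2.1 Adaptive Multi-Prior Lasso

Each of $M$ priors supplies an estimate $\tilde\beta_m$, which may depend on $Y$ in any way, and pseudo-responses $\tilde Y_m=b'(X\tilde\beta_m)$. By convexity of $B$, its deviance is nonnegative:

$$
D_m(\beta)=l(\beta;\tilde Y_m)-l(\tilde\beta_m;\tilde Y_m)=B(\beta)-B(\tilde\beta_m)-\nabla B(\tilde\beta_m)^\top(\beta-\tilde\beta_m)\ge0. \tag{1}
$$

For $\beta\in\mathbb R^p$ and $w$ in the probability simplex, the criterion is

$$
Q_{\lambda,\eta,\tau}(\beta,w)=l(\beta;Y)+\eta\sum_m w_mD_m(\beta)+\tau\sum_m w_m\log w_m+\lambda\|\beta\|_1 .
$$

We usually drop the subscripts, and we write $a=\eta/\tau$. As Xu et al. observe, $Q(\beta,\cdot)$ has the unique minimizer

$$
w_m(\beta)=\frac{e^{-aD_m(\beta)}}{\sum_k e^{-aD_k(\beta)}} . \tag{2}
$$

Indeed, up to a term free of $w$, $Q(\beta,w)$ is $\tau$ times the Kullback–Leibler divergence $\sum_m w_m\log\{w_m/w_m(\beta)\}$.

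### 2.2 Statistical properties

Let $S$ be the support of $\beta^*$, $s=|S|\geq1$, and $d_n=\frac12\min_{j\in S}|\beta_j^*|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. With $\circ$ the entrywise product, define

$$
H(\beta)=\nabla^2B(\beta),\qquad H=H(\beta^*),\qquad T_j(\beta)=n^{-1}X^\top\operatorname{diag}\{|X_j|\circ|b'''(X\beta)|\}X .
$$

The following conditions are those of Xu et al., with their numbering. The only change is a constant $c$ in Condition 6, where they have $c=1$. We abbreviate "with probability tending to one" to w.h.p.

**Condition 1.**

(i) $\|H_{SS}^{-1}\|_\infty=O(b_s)$ for a diverging sequence $b_s$.

(ii) $\|H_{S^cS}H_{SS}^{-1}\|_\infty\le1-c_0$ for a constant $c_0\in(0,1)$.

(iii) The eigenvalues of $H(\beta)_{SS}$ and of all $T_j(\beta)_{SS}$ are at most a constant $L$ whenever $\beta_{S^c}=0$ and $\|\beta-\beta^*\|_\infty\le d_n$.

**Condition 2.** For some $\gamma\in(0,\frac12]$ and $\alpha_0<1$, with $\alpha=\min(\frac12,2\gamma-\alpha_0)$,

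$$
s=O(n^{\alpha_0}),\qquad d_n\ge n^{-\gamma}\log n,\qquad n^{-\alpha}(\log n)^2\ll\lambda\ll b_s^{-1}n^{-\gamma}\log n,
$$

and $b_s=o\{\min(n^{1/2-\gamma}\sqrt{\log n},\,s^{-1}n^\gamma/\log n)\}$. For unbounded responses, also $\max_j\|X_j\|_\infty=o(n^\alpha/\log n)$.

**Condition 3.** For a constant $\kappa>0$ and all nonzero $v\in\mathbb R^n$,

$$
P\big(|v^\top\{Y-b'(X\beta^*)\}|>x\|v\|_2\big)\le2e^{-\kappa x^2}.
$$

The range is $x>0$ for bounded responses and $0<x<\|v\|_2/\|v\|_\infty$ otherwise.

Next put

$$
r=\frac{n^{-\gamma}\log n}{1+\eta},\qquad \Delta=sr^2,\qquad h_m=\tilde\beta_m-\beta^*,\qquad\delta_m=\|h_m\|_2^2 .
$$

The reliable priors form the set $\mathcal A=\{m:\delta_m=O_p(\Delta)\}$, and the others form $\mathcal A^c$. The two sets have sizes $M_{\mathcal A}$ and $M_{\mathcal A^c}$. Write $\overline\delta=\max_{\mathcal A}\delta_m$ and $\underline\delta=\min_{\mathcal A^c}\delta_m$.

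**Condition 4.** Uniformly over $m$ and over $\beta$ on the segment from $\beta^*$ to $\tilde\beta_m$:

(i) $\max_j\lambda_{\max}\{T_j(\beta)\}=O_p(1)$;

(ii) $\lambda_{\max}\{H(\beta)\}=O_p(1)$;

(iii) $c_1\delta_m\le h_m^\top H(\beta)h_m\le c_2\delta_m$ w.h.p., for constants $c_1,c_2>0$.

**Condition 5.** (i) $\eta\overline\delta=o_p(\lambda)$. (ii) $\eta\max_{\mathcal A}\|Hh_m\|_\infty\le C_1\lambda$ w.h.p., for a constant $C_1$.

**Condition 6.** For a constant $c>0$, the quantity

$$
\epsilon=M_{\mathcal A}^{-1}M_{\mathcal A^c}\exp(-c\,a\,\underline\delta)
$$

satisfies (i) $\epsilon=o_p(1)$; (ii) $\epsilon\eta\max_{\mathcal A^c}\|Hh_m\|_\infty\le C_2\lambda$ w.h.p., for a constant $C_2$; and (iii) $\epsilon\eta\max_{\mathcal A^c}\delta_m=o_p(\lambda)$. If $\mathcal A^c=\emptyset$, the condition is void and we set $\epsilon=C_2=0$.

We also make three conventions explicit.

- We take $\eta>0$ and $\mathcal A\neq\emptyset$, since the printed conditions divide by $\eta$ and $M_{\mathcal A}$.
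- The columns satisfy $\max_j\|X_j\|_2=O(\sqrt n)$. This is a weak form of the standardization in Fan and Lv (2011, Section 3.1), whose setting Xu et al. adopt. It follows from Condition 4(ii) if the variances of the responses are bounded away from zero.
- If $M$ grows with $n$, the partition of the priors is read uniformly:
$$
\overline\delta=O_p(\Delta),\qquad \Delta=o_p(\underline\delta). \tag{3}
$$
For fixed $M$, (3) is automatic under the hypothesis $a\Delta\le C$ below, because Condition 6(i) gives $a\underline\delta\to\infty$ in probability. Remark 2 treats growing $M$ without the second relation.

**Theorem 2.1.** *Let Conditions 1–6 hold, with $a\Delta\le C$ for a constant $C$ and $\log p=O(n^{1-2\alpha})$. Suppose that*

$$
C_1+C_2<\theta:=\frac{c_0}{2-c_0},\qquad c<\frac{c_1}2. \tag{4}
$$

*Then w.h.p. $Q$ has a local minimizer $(\hat\beta,\hat w)$ such that*

$$
\hat\beta_{S^c}=0, \tag{5}
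$$

$$
\|\hat\beta_S-\beta_S^*\|_\infty\le\rho:=\frac{2\lambda\|H_{SS}^{-1}\|_\infty}{1+\eta}=o\Big(\frac{n^{-\gamma}\log n}{1+\eta}\Big), \tag{6}
$$

$$
\sum_{m\in\mathcal A}\hat w_m\ge1-\epsilon,\qquad\max_{m\in\mathcal A}\big|\log(M_{\mathcal A}\hat w_m)\big|\le\frac{c_2}2a\overline\delta+o_p(1)=O_p(1). \tag{7}
$$

*This pair minimizes $Q$ among all $(\beta,w)$ with $\sum_{\mathcal A^c}w_m\le\epsilon$. In particular, it is a global minimizer if $\mathcal A^c=\emptyset$.*

Statements (5)–(7) give the conclusions with the same numbers in Xu et al., and (6) improves their $O_p(r)$ to $o(r)$. The second part of (7) says that $\hat w_m\asymp1/M_{\mathcal A}$, in the stochastic sense in which $\mathcal A$ is defined. If $\overline\delta/\Delta$ is w.h.p. below a constant, the comparison holds w.h.p. with nonrandom constants.

The printed theorem has $c=1$ and omits (4). Those hypotheses are enough up to a constant factor in the tuning parameters.

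**Corollary 2.2.** *Assume the hypotheses of Theorem 2.1 with $c=1$ and without (4). For every constant $K>\max\{(C_1+C_2)/\theta,\,2/c_1\}$, the conclusions hold for $Q_{K\lambda,\eta,\tau/K}$, with $K\rho$ in place of $\rho$.*

**Remark 1.** The proof does not use Condition 4(ii), and this matters in high dimensions. In a linear model with $\|X_j\|_2^2=n$, the matrix $H$ has trace $p$ and rank at most $n$. Condition 4(ii) would then force $p=O(n)$.

## 3 Counterexamples

Consider the linear model with standard normal errors and $X_{ij}=\sqrt2\cos\{\pi j(i-\frac12)/n\}$, where $s<p<n$, so that $H=I$. Take

$$
s=b_s=\lceil\log n\rceil,\qquad\beta_1^*=\dots=\beta_s^*=1,\qquad\gamma=\tfrac14,\qquad\alpha_0=\tfrac1{10},\qquad\lambda=n^{-1/3}.
$$

Then $\alpha=2/5$ and $\log p=O(n^{1-2\alpha})$. Conditions 1–4 hold with $c_1=c_2=1$ and any $c_0\in(0,1)$. We have $D_m(\beta)=\frac12\|\beta-\tilde\beta_m\|_2^2$, and $\xi=n^{-1}X^\top(Y-X\beta^*)\sim N(0,I/n)$ satisfies $\|\xi\|_\infty=o_p(\lambda)$. Let $e_j$ denote the coordinate vectors.

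Since $Q$ is convex in each argument, a local minimizer with $\beta_p=0$ must satisfy $w=w(\beta)$ and

$$
\Big|\xi_p+\eta\sum_m w_m\,e_p^\top h_m\Big|\le\lambda. \tag{8}
$$

**Example 1 (the constant $C_1$).** Let $M=1$, $\eta=\tau=1$ and $h_1=C_1\lambda e_p$ with $C_1>1$. Then $\delta_1=o(\Delta)$, $\delta_1=o(\lambda)$ and $a\Delta\to0$, so every printed hypothesis holds. The left side of (8) is $\{C_1+o_p(1)\}\lambda$. Hence w.h.p. no local minimizer satisfies (5). Theorem 2.1 covers every $C_1<1$ here, since $\theta\to1$ as $c_0\to1$.

**Example 2 (the constant $c$).** Let $M=2$, $\eta=1$, $\tau=\Delta$, $h_1=0$ and $h_2=te_p$, where $t=\{\Delta(\log n)/6\}^{1/2}\asymp n^{-1/4}(\log n)^2$. Then $\mathcal A=\{1\}$, $a\Delta=1$ and $\epsilon=n^{-c/6}$. For every $c>1/2$, including the printed $c=1$, we have $\epsilon t=o(\lambda)$. So Conditions 5 and 6 hold with arbitrarily small $C_1$ and $C_2$.

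However, $\beta_p=0$ implies $D_2(\beta)-D_1(\beta)=t^2/2$, and therefore

$$
w_2(\beta)\,t=\frac{t}{1+n^{1/12}}\asymp\lambda(\log n)^2 .
$$

Again (8) fails, and w.h.p. no local minimizer satisfies (5). Thus the threshold $c_1/2$ in (4) cannot be raised.

**Example 3 (local and global minimizers).** Let $M=2$, $\eta=n$, $\tau=n\Delta$, $h_1=0$ and $h_2=-\lambda e_1$. Then $\mathcal A=\{1\}$, $a\Delta=1$, and $\epsilon\le e^{-cn}$ for large $n$. Conditions 5 and 6 hold for all positive $c,C_1,C_2$, so both the printed hypotheses and ours are met.

Let $Q_0$ be the value of $Q$ at $\beta=\beta^*$, $w=(1,0)$. At $\beta=\tilde\beta_2$, $w=(0,1)$,

$$
Q-Q_0=-\lambda^2/2+\lambda\xi_1=-\{1/2+o_p(1)\}\lambda^2 .
$$

On the other hand, if $\beta_{S^c}=0$ and $\|\beta-\beta^*\|_\infty=O_p(r)$, then for every $w$,

$$
Q-Q_0\ge-(\lambda+\|\xi\|_\infty)\,O_p(sr)-\tau\log2=-o_p(\lambda^2).
$$

So global minimizers do not have the asserted support and rate. In general, "minimizer" must be read as "local minimizer", as it is in Fan and Lv (2011).

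## 4 Discussion

The theorem rests on two implications. Weights that put mass at most $\epsilon$ on the unreliable priors produce a sparse, accurate Lasso fit. Any such fit produces weights that put mass strictly below $\epsilon$ on those priors. The strict inequality turns a constrained minimizer into a local minimizer, with no further study of the nonconvex criterion.

We have not addressed which local minimizer an algorithm finds from an arbitrary starting point. Example 3 shows that, for large $\eta$, choosing the one with the smallest criterion value can select an unreliable prior.

## Appendix A. Proofs

Step 2 below is the standard support-recovery construction (Wainwright, 2009; Fan and Lv, 2011), with Brouwer's theorem used as in Ravikumar et al. (2011). Identity (9) is the three-point identity for Bregman divergences (Chen and Teboulle, 1993). Inequality (12) is a form of the familiar bound on the gradient of a smooth nonnegative function by its value (see Srebro et al., 2010). Finding a local minimizer by showing that a constraint is inactive is also classical (see Fan and Li, 2001). Here the constraint is placed on the weights.

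### Proof of Theorem 2.1

Throughout, $n$ is large. For $t>0$ let $U_t=\{u\in\mathbb R^p:u_{S^c}=0,\ \|u\|_\infty\le t\}$. Let $W$ be the set of weight vectors with $\sum_{\mathcal A^c}w_m\le\epsilon$. Conditions 1(i) and 2 give

$$
\rho=o(r),\qquad r\le d_n,\qquad(1+\eta)\Delta\le sn^{-2\gamma}(\log n)^2=o(\lambda).
$$

Put $\xi=n^{-1}X^\top\{Y-b'(X\beta^*)\}$, $D_m^*=D_m(\beta^*)$, and

$$
R(u)=B(\beta^*+u)-B(\beta^*)-\nabla B(\beta^*)^\top u,\qquad q(u)=\nabla R(u)-Hu,\qquad g_m=\nabla R(h_m).
$$

Then $l(\beta^*+u;Y)=l(\beta^*;Y)+R(u)-\xi^\top u$, and by (1),

$$
D_m(\beta^*+u)=D_m^*+R(u)-g_m^\top u. \tag{9}
$$

By Taylor's formula, $R(u)=\frac12u^\top H(\cdot)u$, $|q_j(u)|\le\frac12u^\top T_j(\cdot)u$ and $D_m^*=\frac12h_m^\top H(\cdot)h_m$, with each matrix evaluated at a point of the corresponding segment. Conditions 1(iii), 4(i) and 4(iii) therefore give

$$
R(u)\le L\Delta\quad\text{and}\quad\|q(u)\|_\infty\le L\Delta\qquad\text{for }u\in U_r, \tag{10}
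$$

and, w.h.p. and uniformly in $m$,

$$
\|g_m\|_\infty\le\|Hh_m\|_\infty+O_p(\delta_m),\qquad c_1\delta_m/2\le D_m^*\le c_2\delta_m/2. \tag{11}
$$

**Step 1: $\|\xi\|_\infty=o_p(\lambda)$.**

Let $t=n^{-\alpha}\log n$, so that $t=o(\lambda)$ and $t\to0$. Choose a constant $k$ with $\max_j\|X_j\|_2\le k\sqrt n$. The vectors $v_0=(2k,\dots,2k)^\top$ and $v_j=X_j+v_0$ have Euclidean norms in $[k\sqrt n,3k\sqrt n]$. For unbounded responses their sup-norms are uniformly $o(1/t)$. So Condition 3 applies to all of them with $x=\sqrt n\,t$. Since $X_j=v_j-v_0$,

$$
P(\|\xi\|_\infty>6kt)\le2(p+1)\exp\{-\kappa n^{1-2\alpha}(\log n)^2\}\to0 .
$$

**Step 2: w.h.p., for every $w\in W$, some minimizer of $Q(\cdot,w)$ over $\mathbb R^p$ lies in $\beta^*+U_\rho$.**

By (9), the negative gradient of the smooth part of $Q(\cdot,w)$ at $\beta^*+u$ is $z(u)-(1+\eta)Hu$, where

$$
z(u)=\xi+\eta\sum_mw_mg_m-(1+\eta)q(u).
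$$

By Step 1, (10), (11) and Conditions 5 and 6, w.h.p., simultaneously for all $w\in W$ and $u\in U_\rho$,

$$
\begin{aligned}
\|z(u)\|_\infty&\le\|\xi\|_\infty+\eta\max_{\mathcal A}\|g_m\|_\infty+\epsilon\eta\max_{\mathcal A^c}\|g_m\|_\infty+(1+\eta)L\Delta\\
&\le\{C_1+C_2+o_p(1)\}\lambda\le\theta\lambda .
\end{aligned}
$$

Let $\sigma=\operatorname{sgn}(\beta_S^*)$. As $\theta<1$, the continuous map

$$
u_S\mapsto(1+\eta)^{-1}H_{SS}^{-1}\{z_S(u)-\lambda\sigma\}
$$

sends the cube $[-\rho,\rho]^s$ into itself. By Brouwer's theorem it has a fixed point, which defines $u\in U_\rho$. At this point the negative gradient equals $\lambda\sigma$ on $S$, and $\sigma=\operatorname{sgn}(\beta_S^*+u_S)$ because $\rho\le d_n$. On $S^c$ its sup-norm is

$$
\big\|z_{S^c}(u)-H_{S^cS}H_{SS}^{-1}\{z_S(u)-\lambda\sigma\}\big\|_\infty\le\theta\lambda+(1-c_0)(1+\theta)\lambda=\lambda .
$$

Hence $0$ is a subgradient of the convex function $Q(\cdot,w)$ at $\beta^*+u$.

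**Step 3: w.h.p., for every $u\in U_\rho$, the vector $w(\beta^*+u)$ is interior to $W$ relative to the simplex and satisfies (7).**

The term $R(u)$ in (9) cancels from (2), so $w_m(\beta^*+u)\propto e^{-aE_m}$ with $E_m=D_m^*-g_m^\top u$. Apply (9) at the two points $\pm(r/\rho)u\in U_r$. Since deviances are nonnegative, (10) gives

$$
|g_m^\top u|\le\frac\rho r\,(D_m^*+L\Delta). \tag{12}
$$

Recall that $\rho/r\to0$. By (11) and $\overline\delta=O_p(\Delta)$, uniformly in $u$ and $m$,

$$
\begin{aligned}
-o_p(\Delta)\le E_m&\le c_2\overline\delta/2+o_p(\Delta)&&(m\in\mathcal A),\\
E_m&\ge\{c_1/2-o(1)\}\underline\delta-o(\Delta)&&(m\in\mathcal A^c).
\end{aligned} \tag{13}
$$

If $\mathcal A^c=\emptyset$, then $W$ is the whole simplex. Otherwise (3), (4) and (13) give $\min_{\mathcal A^c}E_m-\max_{\mathcal A}E_m>c\underline\delta$ w.h.p., and so

$$
\sum_{m\in\mathcal A^c}w_m(\beta^*+u)\le\frac{M_{\mathcal A^c}\exp(-a\min_{\mathcal A^c}E_m)}{M_{\mathcal A}\exp(-a\max_{\mathcal A}E_m)}<\epsilon . \tag{14}
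$$

In either case the weights in $\mathcal A$ have average $\{1-o_p(1)\}/M_{\mathcal A}$. By (13) and $a\Delta\le C$, their logarithms differ from one another by at most $c_2a\overline\delta/2+o_p(1)$. This proves (7).

**Step 4: conclusion.**

On the events of Steps 2 and 3, let $(\hat\beta,\hat w)$ minimize the continuous function $Q$ over the nonempty compact set $(\beta^*+U_\rho)\times W$. Then (5) and (6) hold. By Step 2, this pair also minimizes $Q$ over $\mathbb R^p\times W$.

By Step 3, the unique minimizer $w(\hat\beta)$ of $Q(\hat\beta,\cdot)$ lies in $W$, so $\hat w=w(\hat\beta)$. Thus $\hat w$ satisfies (7) and is interior to $W$. Hence $\mathbb R^p\times W$ is a neighborhood of $(\hat\beta,\hat w)$ in the domain of $Q$, and the pair is a local minimizer. ∎

### Proof of Corollary 2.2

For the tuning parameters $(K\lambda,\eta,\tau/K)$, the hypotheses hold with the same $\epsilon$ and with $(1/K,\,C_1/K,\,C_2/K,\,KC)$ in place of $(c,C_1,C_2,C)$. These constants satisfy (4). ∎

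**Remark 2.** The relation $\Delta=o_p(\underline\delta)$ is used only for (14). Without it, (13) still gives (14) with $\Lambda\epsilon$ in place of $\epsilon$, where $\Lambda=2\exp(c_2a\overline\delta/2)=O_p(1)$. The proof and the conclusions then hold with the cap $\Lambda\epsilon=o_p(1)$, provided that $C_1+\Lambda C_2$ is w.h.p. below a constant smaller than $\theta$.
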